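# A one-identity proof of the convergence theorem for Deflated Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deflated Fixed-Point Iterations (DFPI) alternate a projection onto a trouble space with a preconditioned Richardson step. Kalfoun, Pierrot and Cagnol showed that, if this space is fixed and invariant under the iteration matrix, any projection onto it replaces the corresponding eigenvalues by zeros and keeps the others. We prove their theorem, multiplicities included, by expanding one product of two matrices and taking determinants. The proof uses no block triangular form, quotient space, Jordan form or resolvent. The identity behind it is a polynomial form of a rational identity of Bini and Meini. It also shows that the deflated preconditioner is well defined.

*Keywords:* Fixed-point iterations, deflation, invariant subspaces, Brauer–Rado theorem
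*MSC:* 65F10, 15A18

## 1. Introduction

Large linear systems coming from discretized PDEs are usually solved iteratively. Richardson iterations are among the cheapest options, but a single eigenvalue of the iteration matrix near or outside the unit circle can make them stall or diverge [1].

Deflation treats the offending modes separately. For fixed-point iterations, a classical example is the Recursive Projection Method of Shroff and Keller [2]. Kalfoun, Pierrot and Cagnol [3] placed it, with several other solvers, in a framework called DFPI. Their main convergence result [3, Theorem 1] gives the spectrum of the deflated iteration for an invariant trouble space and an arbitrary projection.

The spectral part of that result is a case of the eigenvalue replacement theorem of Brauer [4] and Rado (published by Perfect [5]). A related statement for Krylov methods is proved from a Jordan decomposition in [6, Theorem 3.3]. The shortest proofs known to us belong to two families. The first compares two block triangular matrices, as in [3] and, for one eigenvalue, in McDonald and Paparella [7]. The second, found in Bini and Meini [8], multiplies the characteristic matrix by a rational matrix function and applies Sylvester's determinant identity.

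In this note, we observe that the Richardson matrix is the sum of the deflated matrix and the part removed by deflation, and that invariance makes the product of these two terms zero. The characteristic matrix then factors. That a zero product gives such a factorization is classical: it is the easy direction of the Craig–Sakamoto theorem [9]. Zero products already appear next to Brauer's theorem in Schneider [10]. Our contribution is the resulting short proof of the DFPI theorem, whose closest predecessor is [8].

Section 2 recalls the method and section 3 proves the theorem. Section 4 identifies the steps of the earlier proofs that are no longer needed. Appendix A describes the deflated eigenvectors and is not used in the main proof.

## 2. Formulation of the DFPI

### 2.1. Main formulation

Let $A$ and $P$ be non-singular real $N\times N$ matrices, and let $x^\infty$ solve $Ax^\infty=b$. Let $\mathbf Z\subset\mathbb R^N$ have dimension $m<N$, and let $Q$ be any projection onto $\mathbf Z$, orthogonal or not (it is written $Q_R$ in [3]). The iterations are

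$$
\begin{cases}
x^{(n+\frac12)}=x^{(n)}+Q\,\big(x^\infty-x^{(n)}\big),\\
x^{(n+1)}=x^{(n+\frac12)}+P^{-1}A\,\big(x^\infty-x^{(n+\frac12)}\big).
\end{cases}\tag{1}
$$

The first step multiplies the error by $\mathrm{Id}-Q$, and the second by the Richardson matrix $G=\mathrm{Id}-P^{-1}A$. Therefore

$$
x^\infty-x^{(n)}=E^n\big(x^\infty-x^{(0)}\big),\qquad
E=G(\mathrm{Id}-Q)=\mathrm{Id}-\big(Q+P^{-1}A(\mathrm{Id}-Q)\big).\tag{2}
$$

### 2.2. Preconditioner formulation

If $\mathrm{Id}-E$ is non-singular, set $\underline P=A(\mathrm{Id}-E)^{-1}$. Then $E=\mathrm{Id}-\underline P^{-1}A$, so Eq. (1) is the Richardson method with preconditioner $\underline P$. This is the deflated preconditioner of [3].

## 3. Convergence of the DFPI

### 3.1. Main result

Spectra are listed over $\mathbb C$ with algebraic multiplicities. As in [3], we pass from a spectrum to a convergence rate by the standard criterion [1, Section 1.8]: a square matrix $X$ with spectral radius $\rho(X)$ satisfies, in any matrix norm,

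$$
\lim_{n\to\infty}\|X^n\|^{1/n}=\rho(X),\qquad X^n\to0\iff\rho(X)<1.\tag{3}
$$

Assume that $P^{-1}A\mathbf Z\subset\mathbf Z$, or equivalently $G\mathbf Z\subset\mathbf Z$. Write $\mathrm{Sp}(G)=(\lambda_1,\dots,\lambda_N)$, where $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $G|_{\mathbf Z}$. The others are the *non-deflated* eigenvalues. (The statement in [3] attributes them to $P^{-1}A$, but they are defined there, as here, as eigenvalues of $\mathrm{Id}-P^{-1}A$.)

**Theorem 1** ([3, Theorem 1]). *Let $\mathbf Z$ be invariant under $P^{-1}A$. For every projection $Q$ onto $\mathbf Z$,*

$$
\mathrm{Sp}\Big(\mathrm{Id}-\big(Q+P^{-1}A(\mathrm{Id}-Q)\big)\Big)=(\underbrace{0,\dots,0}_{m},\lambda_{m+1},\dots,\lambda_N),
$$

*and the preconditioner $\underline P$ is well defined. The asymptotic convergence factor $\lim_n\|E^n\|^{1/n}$ of the iterations equals $\max_{i>m}|\lambda_i|$. They converge to $x^\infty$ from every initial guess if and only if this number is less than $1$.*

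PROOF. By invariance, $GQ$ takes its values in $\mathbf Z$, on which $E=G(\mathrm{Id}-Q)$ vanishes. Thus $E\cdot GQ=0$, while $E+GQ=G$. Hence, for every $t$,

$$
\boxed{(t\,\mathrm{Id}-E)\,(t\,\mathrm{Id}-GQ)=t\,(t\,\mathrm{Id}-G).}\tag{4}
$$

The map $GQ$ equals $G$ on $\mathbf Z$ and zero on the complement $\ker Q$, so its eigenvalues are $\lambda_1,\dots,\lambda_m$ and $N-m$ zeros. Taking determinants in Eq. (4) gives

$$
\det(t\,\mathrm{Id}-E)\cdot t^{N-m}\prod_{i=1}^{m}(t-\lambda_i)=t^N\prod_{i=1}^{N}(t-\lambda_i).
$$

Cancelling the common polynomial factors leaves $\det(t\,\mathrm{Id}-E)=t^m\prod_{i>m}(t-\lambda_i)$, which is the stated spectrum.

At $t=1$, the right-hand side of Eq. (4) is $P^{-1}A$, so $\mathrm{Id}-E$ is non-singular and $\underline P$ exists. The convergence statements follow from Eqs. (2) and (3). □

**Remark 1.** The numbering of the $\lambda_i$ presupposes the familiar fact that $\mathrm{Sp}(G|_{\mathbf Z})$ is a sublist of $\mathrm{Sp}(G)$. This too follows from Eq. (4). Writing $\chi$ for characteristic polynomials, the same determinant computation gives $\chi_E\,\chi_{G|_{\mathbf Z}}=t^m\chi_G$ without any numbering. Since $E$ vanishes on the $m$-dimensional space $\mathbf Z$, the polynomial $t^m$ divides $\chi_E$. Hence $\chi_{G|_{\mathbf Z}}$ divides $\chi_G$.

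**Remark 2.** The matrix $G$ may be singular or defective, and $\mathbf Z$ need not have an invariant complement. The same value may occur among both the deflated and the non-deflated eigenvalues.

### 3.2. Deflated eigenvectors

The same zero product gives a version of the companion result [3, Theorem 2]. Here all spaces and maps are complexified. The matrices $P^{-1}A$ and $\underline P^{-1}A$ have the same generalized eigenvectors as $G$ and $E$ respectively, with $\lambda$ replaced by $1-\lambda$.

Choose a basis $\epsilon_1,\dots,\epsilon_m$ of $\mathbf Z$ made of generalized eigenvectors of $G|_{\mathbf Z}$. Complete it inside each generalized eigenspace of $G$ to a basis $\epsilon_1,\dots,\epsilon_N$ of $\mathbb C^N$, numbered so that $\epsilon_i$ belongs to $\lambda_i$.

**Theorem 2.** *Under the hypotheses of Theorem 1, there is a basis $e_1,\dots,e_N$ of $\mathbb C^N$ such that:*

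*(i) for $i\le m$, $e_i=\epsilon_i$ and $Ee_i=0$;*

*(ii) for $i>m$, $e_i$ is a generalized eigenvector of $E$ for $\lambda_i$, and $e_i=(\mathrm{Id}-Q)\epsilon_i+z_i$ with $z_i\in\mathbf Z$.*

See Appendix A for the proof.

## 4. Comparison with existing proofs

The earlier proofs are already short, so the gain is modest in length. It lies in the constructions and determinant rules that can be dropped. Our computation of the spectrum needs only the determinant of a product and the spectrum of the direct sum $G|_{\mathbf Z}\oplus0$.

### 4.1. Block triangular proofs

The proof in [3] chooses a basis adapted to $\mathbf Z\oplus\ker Q$ and computes the block forms of the original and deflated matrices. It applies the block triangular determinant rule to each, then matches their lower right blocks. The proof in [7] has the same structure. One can also phrase it in $\mathbb R^N/\mathbf Z$, where $G$ and $E$ induce the same map, but the same rule is still applied twice.

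A usual proof of that rule begins with the factorization

$$
\begin{pmatrix}X&Y\\0&W\end{pmatrix}
=\begin{pmatrix}\mathrm{Id}&Y\\0&W\end{pmatrix}
\begin{pmatrix}X&0\\0&\mathrm{Id}\end{pmatrix}
$$

and then evaluates the determinants of both factors. For the matrix $\mathrm{Id}-G/t$, these factors are $\mathrm{Id}-E/t$ and $\mathrm{Id}-GQ/t$. The first one is already the matrix under study, so there is no need to reduce its determinant to $\det W$, or to introduce $Y$ and $W$ at all. Our whole argument thus amounts to part of the proof of the rule that the block argument invokes twice. It also replaces the separate kernel argument for the existence of $\underline P$ in [3, Proposition 3(i)].

### 4.2. The rational shift

Write $Q=UV^T$, with $V^TU=\mathrm{Id}_m$ and $GU=U\Lambda$. When the eigenvalues of $\Lambda$ are shifted to zero, the identity in [8, Theorem 3.1] reads

$$
t\,\mathrm{Id}-E=(t\,\mathrm{Id}-G)\Big(\mathrm{Id}+U(t\,\mathrm{Id}_m-\Lambda)^{-1}\Lambda V^T\Big).
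$$

Bini and Meini verify it by expansion. They then use Sylvester's identity $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$ to reduce the determinant of the last factor to size $m$, and simplify the resulting rational function.

That last factor equals $t\,(t\,\mathrm{Id}-GQ)^{-1}$, so their identity and Eq. (4) are equivalent. Moving the factor to the other side removes the matrices $U$, $V$ and $\Lambda$, the resolvent and the use of Sylvester's identity. The only thing left to verify is $E\cdot GQ=0$.

## 5. Conclusion

For a fixed invariant trouble space, the splitting $G=E+GQ$ satisfies $E\cdot GQ=0$ whatever the projection. The resulting identity (4) gives the deflated spectrum, and with it the convergence rate, through its determinant. Its value at $t=1$ gives the existence of the deflated preconditioner.

## Appendix A. Construction of the deflated eigenvectors

PROOF OF THEOREM 2. For $i\le m$, take $e_i=\epsilon_i$. It lies in $\mathbf Z$, so $Ee_i=0$.

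From $G=E+GQ$ and $E\cdot GQ=0$ we get $EG=E^2$. By induction on $k$,

$$
(E-\lambda\,\mathrm{Id})^kE=E\,(G-\lambda\,\mathrm{Id})^k\qquad(\lambda\in\mathbb C,\ k\ge0).\tag{A.1}
$$

Let $i>m$. There are two cases.

- If $\lambda_i=0$, take $e_i=\epsilon_i$. Eq. (A.1) gives $E^{N+1}e_i=EG^N\epsilon_i=0$.
- If $\lambda_i\ne0$, then $G$ is invertible on $\ker(G-\lambda_i\mathrm{Id})^N$, so $\epsilon_i=Gw$ for some $w$ in that space. Take $e_i=Ew=\epsilon_i-GQw$. Eq. (A.1) gives $(E-\lambda_i\mathrm{Id})^Ne_i=0$.

In both cases $e_i-\epsilon_i$ lies in $\mathbf Z=\mathrm{span}(\epsilon_1,\dots,\epsilon_m)$. Hence the $e_i$ form a basis, and $z_i=Q\epsilon_i+(e_i-\epsilon_i)$ belongs to $\mathbf Z$. □

**Remark 3.** Theorem 2 is stated for bases of generalized eigenvectors. The argument in [3, Appendix A] uses instead a Jordan basis in which initial segments of the chains span $\mathbf Z$. Such a basis need not exist, as a classical example shows [11, Section 2.9]. Let $G$ act on a basis of $\mathbb R^4$ by $u_3\mapsto u_2\mapsto u_1\mapsto0$ and $u_4\mapsto0$. In any Jordan basis, initial segments of total length two span either $\ker G$ or $\mathrm{Im}\,G$. The invariant plane $\mathrm{span}(u_1,u_2+u_4)$ is neither. Theorems 1 and 2 cover this case as well.
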